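# A short proof of the solvability theorems for the Volterra equations of the fractionally loaded heat equation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HEAT EQUATION, FRACTIONAL LOAD, VOLTERRA EQUATION, WEAKLY SINGULAR KERNEL.

**Object.** The paper concerns two Volterra equations of the second kind that arise from the heat equation in a quadrant, loaded on a continuous curve $x=\gamma(t)$ with $\gamma(t)>0$ for $t>0$. The load is a Riemann–Liouville derivative in $t$ of order $0\le\beta\le1$, or a Caputo derivative in $x$ of order $1\le\beta\le2$.

**Goal.** To prove the solvability theorems of the report [1] without hypergeometric or Wright functions.

**Method.** One elementary inequality for the Gaussian shows that the kernels are weakly singular.

**Results.**

- Below the top order ($\beta<1$ in time, $\beta<2$ in space), each integral equation has exactly one continuous solution for every such curve, every complex parameter and every continuous right-hand side.
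- At the top order, for $\gamma(t)\sim t^\omega$ near zero with $\omega\ge0$, this holds for all parameters and all continuous right-hand sides if and only if $\omega<1/2$.

**Novelty.** The contribution is the proof, which estimates the kernels without evaluating them.

## INTRODUCTION

A loaded equation contains a trace of the unknown function, or of one of its derivatives, on a set of lower dimension. Jenaliev and Ramazanov [2] studied the heat equation with a moving load of the same order as the differential part. Loads of fractional order are the subject of the report [1] and of the related articles [3], [4].

The main results of [1] are its Theorems 2.1 and 3.1. They give the unique solvability, in continuous functions, of the integral equations for a Riemann–Liouville load and a Caputo load when $\gamma(t)\sim t^\omega$. The kernels are first expressed through the Tricomi function and a generalized hypergeometric series. Their integrals are then examined as $t\to0$, case by case, using Whittaker functions, parabolic cylinder functions, series and tables of integrals.

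The closest later works use Wright functions. Pskhu, Ramazanov and Kosmakova [5] treat a Riemann–Liouville load for the more general fractional diffusion equation, and give conditions for unique solvability and an example of nonuniqueness. Kosmakova and Khamzeeva [6] treat the spatial Caputo load through a kernel of Wright type.

The proof below needs none of these representations. Both kernels are derivatives of $\operatorname{erf}(x/2\sqrt s)$, and inequality (1.3) is applied directly inside the integral that defines the derivative. Its cases $p=0$, $p=2-\beta$ and $p=1$ settle the time load, the space load and the top order, respectively.

The ingredients are classical. Trading a Gaussian factor for powers of $x$ and $s$ is standard in the parametrix method [7, Ch. 1], and analogous power bounds for Wright functions are a basic tool in [8]. The weighted norm in Lemma 1.1 is Bielecki's [9]. The reduction to integral equations is that of [1].

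The text of [1] available to me lacks its formulas, including the parameter lists in the two theorems. I therefore derive the kernels from the boundary value problems and determine the exact set of pairs $(\beta,\omega)$ for which the conclusion holds. Remarks 2.1 and 3.1 recover the special functions named in [1]. I know [5] and [6] from their abstracts, so the comparison with them concerns the tools used, and I claim no priority for the parameter ranges.

Section 1 contains the Gaussian inequality and the classical lemma on weakly singular equations. Section 2 treats the time load, and Section 3 treats the space load.

## MAIN PART

## 1 Preliminaries on fractional derivatives and the error function

For $\alpha>0$, the fractional integral is

$$
I^\alpha g(y)=\frac1{\Gamma(\alpha)}\int_0^y(y-\eta)^{\alpha-1}g(\eta)\,d\eta
=\frac{y^\alpha}{\Gamma(\alpha)}\int_0^1(1-r)^{\alpha-1}g(yr)\,dr. \tag{1.1}
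$$

**Definition 1.** The Riemann–Liouville derivative is $D^\beta g=(I^{1-\beta}g)'$ for $0\le\beta<1$, and $D^1g=g'$.

**Definition 2.** The Caputo derivative is ${}^C\!D^\beta g=I^{2-\beta}g''$ for $1<\beta<2$, with ${}^C\!D^1g=g'$ and ${}^C\!D^2g=g''$.

Throughout, $\gamma$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. It need not be monotone. The notation $\gamma(t)\sim t^\omega$, with $\omega\ge0$, means that $\gamma(t)/t^\omega\to c\in(0,\infty)$ as $t\to0$. A positive constant corresponds to $\omega=0$.

For $x,s>0$ put

$$
z=\frac{x}{2\sqrt s},\qquad E(x,s)=\operatorname{erf}z=\frac2{\sqrt\pi}\int_0^ze^{-v^2}dv,\qquad h(x,s)=\frac{ze^{-z^2}}{\sqrt\pi\,s}.
$$

Then

$$
0<E<1,\qquad E(x,0+)=1,\qquad E_x=\frac{e^{-z^2}}{\sqrt{\pi s}},\qquad E_s=E_{xx}=-h. \tag{1.2}
$$

The key inequality is

$$
0<h(x,s)\le x^{-p}s^{p/2-1},\qquad 0\le p\le1. \tag{1.3}
$$

It holds because $\sqrt\pi\,x^ps^{1-p/2}h=(2z)^pze^{-z^2}\le\max(z,2z^2)\,e^{-z^2}\le1$.

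Both loads lead to an equation of the form

$$
\mu(t)+\lambda\int_0^tK(t,\tau)\mu(\tau)\,d\tau=F(t),\qquad t>0. \tag{1.4}
$$

**Definition 3.** Equation (1.4) is *uniquely solvable* if it has exactly one solution $\mu\in C[0,\infty)$ for every $\lambda\in\mathbb C$ and every $F\in C[0,\infty)$.

**Lemma 1.1** (classical). *Let $K$ be continuous for $0\le\tau<t$, and let $0\le\alpha<1$. Suppose that for each $T>0$ there is $M$ such that $|K(t,\tau)|\le M(t-\tau)^{-\alpha}$ for $0\le\tau<t\le T$. Then (1.4) is uniquely solvable.*

**Proof.** For $\mu\in C[0,T]$, write the integral in (1.4) as

$$
V\mu(t)=\int_0^1tK(t,tr)\mu(tr)\,dr.
$$

The integrand is at most $Mt^{1-\alpha}(1-r)^{-\alpha}\max|\mu|$ in modulus. By dominated convergence, $V\mu\in C[0,T]$, with $V\mu(0)=0$. In the complete norm $\|\mu\|_\rho=\max_{[0,T]}e^{-\rho t}|\mu(t)|$, $\rho>0$, we have

$$
\|V\mu\|_\rho\le M\|\mu\|_\rho\int_0^\infty s^{-\alpha}e^{-\rho s}ds=M\Gamma(1-\alpha)\rho^{\alpha-1}\|\mu\|_\rho .
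$$

Thus $\mu\mapsto F-\lambda V\mu$ is a contraction for large $\rho$, and there is exactly one solution in $C[0,T]$. By uniqueness, the solutions for different $T$ agree. ∎

To connect (1.4) with the heat equation, recall Green's formula in the quadrant $x,t>0$. For $u_t-u_{xx}=f(x,t)-\lambda\mu(t)$ with zero initial and boundary values, it reads

$$
u=f_1-\lambda\,E*\mu,\qquad (E*\mu)(x,t)=\int_0^tE(x,t-\tau)\mu(\tau)\,d\tau. \tag{1.5}
$$

Here $f_1$ is the Green potential of $f$, and $E$ appears as the integral of the Green function over the half-line. As in [1], solutions of the boundary value problems are sought in this form, with $\mu$ continuous.

## 2 Solvability for a Riemann–Liouville load in the time variable

### 2.1 The boundary value problem

For $0\le\beta\le1$ and $\lambda\in\mathbb C$, the problem in the quadrant is

$$
u_t-u_{xx}+\lambda\,\big[D_t^\beta u\big]_{x=\gamma(t)}=f,\qquad u(x,0)=u(0,t)=0. \tag{2.1}
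$$

The derivative is taken at fixed $x$, before the substitution $x=\gamma(t)$.

### 2.2 The Volterra equation and a bound for its kernel

The integral equation associated with (2.1) is (1.4) with

$$
K(t,\tau)=k_\beta(\gamma(t),t-\tau),\qquad k_\beta(x,s)=D_s^\beta E(x,s). \tag{2.2}
$$

In particular, $k_0=E$ and $k_1=-h$.

**Lemma 2.1.** *For $0\le\beta<1$, the function $k_\beta$ is continuous for $x,s>0$, and*

$$
|k_\beta(x,s)|\le\frac{s^{-\beta}}{\Gamma(2-\beta)}.
$$

**Proof.** By (1.1),

$$
I_s^{1-\beta}E(x,s)=\frac{s^{1-\beta}}{\Gamma(1-\beta)}\int_0^1(1-r)^{-\beta}E(x,sr)\,dr.
$$

Inequality (1.3) with $p=0$ gives $|\partial_s[E(x,sr)]|=rh(x,sr)\le1/s$. We may therefore differentiate under the integral sign:

$$
k_\beta(x,s)=\frac{s^{-\beta}}{\Gamma(1-\beta)}\int_0^1(1-r)^{-\beta}\big[(1-\beta)E(x,sr)-sr\,h(x,sr)\big]dr.
$$

The bracket is a difference of two numbers in $[0,1]$, so its modulus is at most $1$. This gives the bound and, by dominated convergence, continuity. ∎

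The lemma also justifies the passage from (2.1) to (1.4) for $\beta<1$. Since $I^{1-\beta}E$ vanishes at $s=0$, it equals $I^1k_\beta$. Fubini's theorem gives $I^{1-\beta}(E*\mu)=I^1(k_\beta*\mu)$, and so $D_t^\beta(E*\mu)=k_\beta*\mu$. Hence the load of the function (1.5) equals $\mu$ exactly when (1.4) holds with $F=[D_t^\beta f_1]_{x=\gamma(t)}$, which is assumed to exist and be continuous. The case $\beta=1$ is discussed in Remark 2.2.

### 2.3 Dependence of solvability on the order and on the load curve

**Theorem 2.1.** *Consider equation (1.4) with kernel (2.2).*

*(a) If $0\le\beta<1$, it is uniquely solvable for every continuous $\gamma$ that is positive for $t>0$. In particular, this holds for $\gamma(t)\sim t^\omega$ with any $\omega\ge0$.*

*(b) If $\beta=1$ and $\gamma(t)\sim t^\omega$, it is uniquely solvable in the sense of Definition 3 if and only if $\omega<1/2$.*

**Proof.** (a) By Lemma 2.1, Lemma 1.1 applies with $\alpha=\beta$.

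(b) Let $\omega<1/2$. On $(0,T]$, the function $\gamma(t)/t^\omega$ is bounded below by some $m>0$. Hence $\gamma(t)\ge m(t-\tau)^\omega$, and (1.3) with $p=1$ gives

$$
|K(t,\tau)|=h(\gamma(t),t-\tau)\le\frac1{\gamma(t)\sqrt{t-\tau}}\le\frac1m(t-\tau)^{-\omega-1/2}.
$$

Lemma 1.1 applies with $\alpha=\omega+1/2$.

Now let $\omega\ge1/2$. By (1.2),

$$
\int_0^th(\gamma(t),t-\tau)\,d\tau=1-\operatorname{erf}\frac{\gamma(t)}{2\sqrt t}\longrightarrow q\qquad(t\to0),
$$

and $q>0$ because $\gamma(t)/\sqrt t$ has a finite limit. Since $h>0$, the left side of (1.4) tends to $(1-\lambda q)\mu(0)$ for every continuous $\mu$. So there is no continuous solution for $\lambda=1/q$ and $F\equiv1$. ∎

**Remark 2.1.** The kernel (2.2) has a Tricomi form, which the proof does not use. For $\beta<1$, the identity $E=1-I_s^1h$ gives $k_\beta=s^{-\beta}/\Gamma(1-\beta)-I_s^{1-\beta}h$. The substitution $r=1/(1+v)$ in (1.1) then yields

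$$
k_\beta(x,s)=s^{-\beta}\left[\frac1{\Gamma(1-\beta)}-\frac{ze^{-z^2}}{\sqrt\pi}\,\Psi\!\left(1-\beta,\tfrac32;z^2\right)\right],
$$

where $\Psi(a,b;y)=\Gamma(a)^{-1}\int_0^\infty e^{-yv}v^{a-1}(1+v)^{b-a-1}dv$.

**Remark 2.2.** Since $E(x,0+)=1$, we have $\partial_t(E*\mu)=\mu+k_1*\mu$. For $\beta=1$, problem (2.1) therefore leads to

$$
(1+\lambda)\mu(t)+\lambda\int_0^tK(t,\tau)\mu(\tau)\,d\tau=F(t).
$$

If $\lambda\ne-1$, division by $1+\lambda$ gives an equation of the form (1.4), which Theorem 2.1(b) solves for $\omega<1/2$. If $\lambda=-1$, the equation is of the first kind and lies outside the theorem.

## 3 Solvability for a Caputo load in the spatial variable

### 3.1 The boundary value problem

For $1\le\beta\le2$ and $\lambda\in\mathbb C$, the problem in the quadrant is

$$
u_t-u_{xx}+\lambda\,\big[{}^C\!D_x^\beta u\big]_{x=\gamma(t)}=f,\qquad u(x,0)=u(0,t)=0. \tag{3.1}
$$

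### 3.2 The Volterra equation and a bound for its kernel

The integral equation associated with (3.1) is (1.4) with

$$
K(t,\tau)=\ell_\beta(\gamma(t),t-\tau),\qquad \ell_\beta(x,s)={}^C\!D_x^\beta E(x,s). \tag{3.2}
$$

In particular, $\ell_1=E_x$ and $\ell_2=-h$.

**Lemma 3.1.** *For $1<\beta<2$, the function $\ell_\beta$ is continuous for $x,s>0$, and*

$$
|\ell_\beta(x,s)|\le\Gamma(\beta-1)\,s^{-\beta/2}.
$$

**Proof.** By (1.1) and (1.2),

$$
\ell_\beta(x,s)=-\frac1{\Gamma(2-\beta)}\int_0^1(1-r)^{1-\beta}\,x^{2-\beta}h(xr,s)\,dr. \tag{3.3}
$$

Inequality (1.3) with $p=2-\beta$ gives $x^{2-\beta}h(xr,s)\le r^{\beta-2}s^{-\beta/2}$. Euler's integral

$$
\int_0^1(1-r)^{1-\beta}r^{\beta-2}dr=\Gamma(2-\beta)\Gamma(\beta-1)
$$

now gives the bound and, by dominated convergence, continuity. ∎

These estimates also justify the reduction. Since $E_x\le s^{-1/2}$ and $h\le x^{-1}s^{-1/2}$, the function $E*\mu$ may be differentiated twice in $x>0$ under the integral sign. For $1<\beta<2$, Lemma 3.1 and the positivity of $h$ allow us to interchange $I_x^{2-\beta}$ with the time integral. Thus ${}^C\!D_x^\beta(E*\mu)=\ell_\beta*\mu$ for $1\le\beta\le2$. The load of (1.5) equals $\mu$ exactly when (1.4) holds with $F=[{}^C\!D_x^\beta f_1]_{x=\gamma(t)}$, again assumed to exist and be continuous.

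### 3.3 Dependence of solvability on the order and on the load curve

**Theorem 3.1.** *Consider equation (1.4) with kernel (3.2).*

*(a) If $1\le\beta<2$, it is uniquely solvable for every continuous $\gamma$ that is positive for $t>0$. In particular, this holds for $\gamma(t)\sim t^\omega$ with any $\omega\ge0$.*

*(b) If $\beta=2$ and $\gamma(t)\sim t^\omega$, it is uniquely solvable in the sense of Definition 3 if and only if $\omega<1/2$.*

**Proof.** (a) Apply Lemma 1.1 with $\alpha=\beta/2$. Its hypotheses follow from (1.2) when $\beta=1$, and from Lemma 3.1 when $1<\beta<2$.

(b) Since $\ell_2=-h=k_1$, this is Theorem 2.1(b). ∎

**Remark 3.1.** For $1<\beta<2$, expanding the exponential in (3.3) and integrating term by term gives the hypergeometric form of the kernel, which is likewise not used in the proof:

$$
\ell_\beta(x,s)=-\frac{x^{3-\beta}}{2\sqrt\pi\,\Gamma(4-\beta)\,s^{3/2}}\;{}_2F_2\!\left(1,\tfrac32;\tfrac{4-\beta}2,\tfrac{5-\beta}2;-z^2\right).
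$$

**Remark 3.2.** It is observed in [1] that the kernel jumps at $\beta=1$. Indeed, the right side of (3.3) at $\beta=1$ equals $(e^{-z^2}-1)/\sqrt{\pi s}$, which differs from $\ell_1$. This function is also continuous and at most $s^{-1/2}$ in modulus. Theorem 3.1(a) therefore holds at $\beta=1$ with either kernel.

## CONCLUSION

Both solvability theorems follow from inequality (1.3) and the contraction principle:

- For the time load with $0\le\beta<1$, the kernel is $O((t-\tau)^{-\beta})$, uniformly in the load curve.
- For the space load with $1\le\beta<2$, the kernel is $O((t-\tau)^{-\beta/2})$, uniformly in the load curve.
- At the top order the two kernels coincide. For $\gamma(t)\sim t^\omega$ they are $O((t-\tau)^{-\omega-1/2})$ on bounded time intervals, which is a weak singularity when $\omega<1/2$.

At the top order with $\omega\ge1/2$, the integral equation has no continuous solution for a suitable $\lambda$ and $F$. The range of $(\beta,\omega)$ therefore cannot be enlarged.
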